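\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}

\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}

\title{A Short Correctness Proof for Iterative Approximate Byzantine
Consensus in Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Vaidya
\cite{matrix}: in a synchronous directed network whose reduced graphs each
have exactly one source component, the trimmed-mean algorithm achieves
validity and convergence with up to $f$ Byzantine nodes. The proof is a
single induction resting on an elementary bound for one update. It uses no
transition matrices, propagation lemmas or threshold sequences.

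The idea is to compare two \emph{arbitrary} sets of fault-free nodes, and to
choose the reduced graph after the two sets: one set loses only the links
that carried its smallest values, and the other only the links that carried
its largest values. Under the same assumptions, the induction shows that
every $m-1$ iterations multiply the range of the fault-free states by at
most $1-\alpha^{m-1}$, where $m$ is the number of fault-free nodes and
$\alpha$ is the smallest averaging weight.
\end{abstract}

\section{Introduction}

Approximate Byzantine consensus, which goes back to Dolev et al.\
\cite{dolev}, asks the fault-free nodes of a network to obtain nearly equal
values although some nodes behave arbitrarily. In an \emph{iterative}
algorithm for this problem (an IABC algorithm), a node keeps one real
number, initially its input, and repeatedly revises it using the numbers
sent by its neighbors. Two properties are required:
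\begin{itemize}
\item \emph{Validity:} the interval spanned by the fault-free states after
an iteration is contained in the interval spanned before it.
\item \emph{Convergence:} the length of this interval tends to zero.
\end{itemize}
For synchronous directed networks, Vaidya, Tseng and Liang
\cite{partI,partII} found a necessary graph condition for such an algorithm
to exist (Condition~\ref{cond} below), and showed that a trimmed-mean
algorithm (Algorithm~1 below) is correct whenever it holds. We know of three
methods for proving the convergence of this algorithm and its close
discrete-time variants.
\begin{itemize}
\item \emph{Propagation} \cite{partI}. One first proves that in every
bipartition of the fault-free nodes, one part ``propagates'' to the other.
One then splits the states at the midpoint of their range, and carries
bounds along the resulting propagating sequence.
\item \emph{Transition matrices} \cite{matrix}. Faulty values are rewritten
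as convex combinations of fault-free states, in such a way that enough
coefficients stay away from zero. A pigeonhole argument over reduced graphs
yields scrambling products, to which Hajnal's inequality is applied.
\item \emph{Level sets.} LeBlanc et al.\ \cite{leblanc} analyze the related
W-MSR algorithm of Zhang and Sundaram \cite{zhang}; theirs is the simplest
earlier proof known to us. It supposes that the largest and smallest states
have different limits, and chooses two tolerances, a late starting time and
a recursive sequence of thresholds. The sets of nodes beyond the upper and
lower thresholds are then shown to stay disjoint, to gain no members, and
to lose members until one of them is empty.
\end{itemize}
In continuous time there is also an approach through $\omega$-limit sets
\cite{angeli}.

The contribution of this paper is a proof in which convergence reduces to
one inequality about arbitrary pairs of node sets (Lemma~\ref{l_main}). Its
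induction step applies the graph condition once and subtracts two bounds.
Because the sets are arbitrary, there are no thresholds to choose and no
level sets to maintain; if the sets intersect, the inequality is trivial.
Because one set needs only upper bounds and the other only lower bounds, a
faulty value never has to be expressed through fault-free ones. An explicit
rate of convergence comes with no additional work.

The ingredients have precedents. The bound for one update
(Lemma~\ref{l_step}) is essentially contained in Lemmas~3 and~4 and the proof
of Lemma~5 of \cite{partI}. Enlarging two sets by their incoming neighbors
until they meet is how Charron-Bost, F\"ugger and Nowak
\cite[Lemma~6]{cfn} prove that any two nodes have a common incoming neighbor
in a product of $n-1$ rooted graphs with self-loops. From this they derive,
using stochastic matrices, a rate of the same form as ours for averaging
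without Byzantine nodes. The level-set proof also counts the nodes in two
disjoint sets, in the opposite direction of time. What we add is to run the
induction directly on differences of states, with a reduced graph that
depends on the two sets. The proof is self-contained and assumes none of
these earlier results.

\section{Network and Failure Models}

The models and the algorithm are those of \cite{matrix}.

\paragraph{Network Model:}
Nodes communicate in synchronous iterations over the reliable links of a
simple directed graph $G(\V,\E)$ without self-loops. As in \cite{partII}, we
exclude the trivial one-node network, so $n=|\V|\ge 2$. The set of incoming
neighbors of node $i$ is $N_i^-=\{j \mid (j,i)\in\E\}$.

\paragraph{Failure Model:}
An unknown set $\F$ of at most $f$ nodes is faulty. These nodes may know the
entire execution, collude, and send arbitrary values, possibly different
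ones on different links. A missing message is replaced by a default value.
We write $m=|\V-\F|$ for the number of fault-free nodes.

\section{Iterative Approximate Byzantine Consensus (IABC)}

Let $v_i[0]$ be the real input of node $i$, and $v_i[t]$ its state after
iteration $t$. Put
\[
U[t]=\max_{i\in\V-\F}v_i[t],\qquad
\mu[t]=\min_{i\in\V-\F}v_i[t],\qquad
D[t]=U[t]-\mu[t].
\]
An algorithm is \emph{correct} if every execution satisfies:
\begin{itemize}
\item \emph{Validity:} $\mu[t-1]\le\mu[t]$ and $U[t]\le U[t-1]$ for all
$t\ge1$.
\item \emph{Convergence:} $D[t]\to0$ as $t\to\infty$.
\end{itemize}

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1} (iteration $t\ge1$ at a fault-free node $i$)
\smallskip\hrule
\begin{enumerate}
\item \emph{Transmit step:} Send $v_i[t-1]$ to every outgoing neighbor.
\item \emph{Receive step:} Obtain a value $w_j$ from each $j\in N_i^-$, and
put $w_i=v_i[t-1]$.
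\item \emph{Update step:} Order $N_i^-$ by increasing value, with ties
broken arbitrarily. Let $S_i[t]$ be the first $f$ nodes, $L_i[t]$ the last
$f$ nodes, and $N_i^*[t]$ the others. Set
\begin{equation}\label{e_update}
v_i[t]=a_i\sum_{j\in\{i\}\cup N_i^*[t]}w_j,
\qquad\text{where } a_i=\frac{1}{|N_i^-|-2f+1}.
\end{equation}
\end{enumerate}
\hrule\medskip

Let $\alpha=\min_{i\in\V}a_i$. By Claim~\ref{c_degree} below, in the graphs
we consider the update is well defined and $0<\alpha\le1$.

\section{Graph Preliminaries}

\begin{definition}[\cite{partII}]
A \emph{reduced graph} of $G$ is obtained by deleting a set $F\subsetneq\V$
of at most $f$ nodes, together with their links, and then deleting at most
$f$ further incoming links at each remaining node.
\end{definition}

A \emph{source component} of a directed graph is a strongly connected
component that no link enters from outside. The hypothesis of \cite{matrix}
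is the following necessary condition from \cite[Theorem~2]{partII}. We assume
it from here through Section~\ref{s_correct}.

\begin{condition}\label{cond}
Every reduced graph of $G$ has exactly one source component.
\end{condition}

In a finite directed graph, each node is reachable from some source
component. Hence every reduced graph has a \emph{root}, that is, a node with
directed paths to all its other nodes. We also need a known degree bound
\cite[Corollary~3]{partI}, whose proof we include for completeness.

\begin{claim}\label{c_degree}
If $f\ge1$, then $|N_i^-|\ge2f+1$ for every node $i$.
\end{claim}

\begin{proof}
Suppose that $d=|N_i^-|\le2f$. Delete $\lfloor d/2\rfloor$ incoming
neighbors of $i$, the other $\lceil d/2\rceil\le f$ links into $i$, and all
links out of $i$. This leaves a reduced graph in which $i$ is isolated. It
has at least $n-\lfloor(n-1)/2\rfloor\ge2$ nodes, so it has no root, a
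contradiction.
\end{proof}

In particular, $m\ge2$ whether or not $f=0$.

\section{One-Sided Bounds for Algorithm 1}

A value discarded for being large still gives an upper bound on the new
state, since some retained value is no larger. Likewise, a value discarded
for being small still gives a lower bound.

\begin{lemma}\label{l_step}
Let $t\ge1$, $U\ge U[t-1]$ and $\mu\le\mu[t-1]$. If $i$ and
$p\in\{i\}\cup N_i^-$ are fault-free, then
\begin{align}
v_i[t]&\le\alpha\,v_p[t-1]+(1-\alpha)\,U
   &&\text{if } p\notin S_i[t],\label{e_upper}\\
v_i[t]&\ge\alpha\,v_p[t-1]+(1-\alpha)\,\mu
   &&\text{if } p\notin L_i[t].\label{e_lower}
\end{align}
\end{lemma}

\begin{proof}
Only faulty nodes send values above $U$. There are at most $f$ such values,
so node $i$ discards them all, and every value averaged in
\eqref{e_update} is at most $U$.

If $p\notin S_i[t]$, then some averaged value $w$ is at most
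$w_p=v_p[t-1]$. Indeed, either $w_p$ itself is averaged, or $p\in L_i[t]$.
In the latter case $f\ge1$, so $N_i^*[t]$ is non-empty by
Claim~\ref{c_degree}, and the value of any of its members will do. Therefore
\[
U-v_i[t]\;=\;a_i\sum_{j\in\{i\}\cup N_i^*[t]}(U-w_j)
\;\ge\;\alpha\,(U-w)\;\ge\;\alpha\,(U-v_p[t-1]),
\]
which is \eqref{e_upper}. Negating all values gives \eqref{e_lower}.
\end{proof}

Taking $p=i$, $U=U[t-1]$ and $\mu=\mu[t-1]$ gives
$\mu[t-1]\le v_i[t]\le U[t-1]$. This proves validity.

\section{Correctness of Algorithm 1}\label{s_correct}

\begin{lemma}\label{l_main}
Let $s,k\ge0$, and let $A$ and $B$ be non-empty sets of fault-free nodes
with $|A|+|B|+k>m$. Then there are $i\in A$ and $j\in B$ such that
\[
v_i[s+k]-v_j[s+k]\;\le\;(1-\alpha^k)\,D[s].
\]
\end{lemma}

\begin{proof}
Fix $s$ and use induction on $k$. If $A$ and $B$ intersect, take $i=j$. This
covers $k=0$, where $|A|+|B|>m$. So let $A$ and $B$ be disjoint, let
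$k\ge1$, and put $t=s+k$.

Delete the faulty nodes from $G$. At each $i\in A$ delete the links from
$S_i[t]$, and at each $j\in B$ delete the links from $L_j[t]$. Since $A$ and
$B$ are disjoint, the result is a reduced graph $H$. Let $A'$ consist of $A$
and all incoming neighbors in $H$ of nodes of $A$, and define $B'$ from $B$
in the same way. A root of $H$ lies outside at least one of $A$ and $B$, and
has a path into that set. Hence $|A'|+|B'|\ge|A|+|B|+1$, and the induction
hypothesis gives $p\in A'$ and $q\in B'$ with
\[
v_p[t-1]-v_q[t-1]\;\le\;(1-\alpha^{k-1})\,D[s].
\]
By construction, $p\in(\{i\}\cup N_i^-)-S_i[t]$ for some $i\in A$, and
$q\in(\{j\}\cup N_j^-)-L_j[t]$ for some $j\in B$. By validity,
Lemma~\ref{l_step} applies with $U=U[s]$ and $\mu=\mu[s]$. Subtracting
\eqref{e_lower} for $j,q$ from \eqref{e_upper} for $i,p$, we obtain
\[
v_i[t]-v_j[t]\;\le\;\alpha\,\bigl(v_p[t-1]-v_q[t-1]\bigr)+(1-\alpha)\,D[s]
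\;\le\;(1-\alpha^k)\,D[s].\qedhere
\]
\end{proof}

\begin{theorem}\label{t_main}
Suppose that $G$ satisfies Condition~\ref{cond} and at most $f$ nodes are
faulty. Then validity and convergence both hold for Algorithm~1, and the
fault-free states tend to a common limit. Moreover, for all $s\ge0$,
\begin{equation}\label{e_rate}
D[s+m-1]\;\le\;(1-\alpha^{m-1})\,D[s].
\end{equation}
\end{theorem}

\begin{proof}
Validity was shown after Lemma~\ref{l_step}. To get \eqref{e_rate}, apply
Lemma~\ref{l_main} with $k=m-1$, $A=\{i\}$ and $B=\{j\}$, where $i$ and $j$
hold the largest and the smallest fault-free state after iteration $s+m-1$.
The intervals $[\mu[t],U[t]]$ are nested by validity, and their lengths tend
to zero by \eqref{e_rate}. Every fault-free state therefore converges to
their unique common point.
\end{proof}

Theorem~\ref{t_main} contains Theorem~1 of \cite{matrix}. The proof given
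there yields a factor $1-\beta^{\tau m}$ per $\tau m$ iterations, where
$0<\beta\le\alpha$ and $\tau$ counts reduced graphs on $\V-\F$. The proof in
\cite{partI} yields a rate comparable to \eqref{e_rate}, namely a factor
$1-\alpha^l/2$ over some number $l\le n-f-1$ of iterations.

For $f=0$, the bound \eqref{e_rate} can be attained. On the path
$1\to2\to\cdots\to n$ we have $m=n$ and $\alpha=1/2$. With inputs
$0,1,\dots,1$, node $1$ stays at $0$, while node $i\ge2$ first moves in
iteration $i-1$, to $1-2^{-(i-1)}$. Thus $D[n-2]=D[0]=1$ and
$D[n-1]=1-\alpha^{n-1}$. We make no claim of tightness for $f>0$.

\section{Extension of Above Results}

Each step of the induction uses the graph and the weights of one iteration
only. Theorem~\ref{t_main} therefore holds, with the same proof, in the
following two settings, in both of which the faulty set $\F$ remains fixed.
\begin{itemize}
\item \emph{Time-varying links.} The graph on $\V$ may change in every
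iteration, provided that each of the graphs satisfies Condition~\ref{cond}.
All weights in \eqref{e_update} are at least $1/n$, so one may take
$\alpha=1/n$. The graph $H$ is formed from the graph of iteration $t$.
\item \emph{Unequal weights.} Under Condition~\ref{cond}, the average in
\eqref{e_update} may be replaced by any convex combination of the same
values, depending on $i$ and $t$, whose weights are all at least a fixed
$\alpha>0$. The proof of Lemma~\ref{l_step} uses nothing else about the
weights.
\end{itemize}

\section{Summary}

We proved that Algorithm~1 is correct, with an explicit geometric rate, in
every synchronous network satisfying Condition~\ref{cond}. Among the values
from its fault-free neighbors, an upper bound on a node's new state has to
ignore at most $f$, and so does a lower bound. Any two disjoint sets of
fault-free nodes thus determine a reduced graph, whose root forces one of
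the sets to grow when we step back by one iteration. The sets meet within
$m-1$ steps, and each step costs a factor $\alpha$ in the guaranteed
decrease of the range.

\end{document}
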